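\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcounter{algo}[section]
\renewcommand{\thealgo}{\thesection.\arabic{algo}}
\newcommand{\algo}[3]{\refstepcounter{algo}\label{#1}\begin{center}
\fbox{\parbox{0.94\textwidth}{{\bf Algorithm \thealgo: #2}
\begin{description}#3\end{description}}}\end{center}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\pd}[1]{\langle #1\rangle}
\newcommand{\np}[1]{\|#1\|_{\calV}}
\newcommand{\nd}[1]{\|#1\|_{\calV'}}

\title{Duality-Map Complexity of Finding First-Order Points\\
of Regularized Models in Smooth Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

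\begin{document}
\maketitle

\begin{abstract}
Adaptive regularization in a uniformly $q$ smooth Banach space requires an
approximate first-order point of a model, the sum of a polynomial and a power
of the norm. For models of degree at least two with bounded coefficients, the
H\"older gradient descent of Gratton, Jerad and Toint reaches accuracy
$\epsilon$ in $\calO(\epsilon^{-q/(q-1)})$ iterations. We consider all methods,
possibly randomized, which access the norm only through the duality map and its
inverse, and count the calls to these maps. In the worst case over uniformly $q$
smooth spaces, with constants allowed to depend on the smoothness constant but
not on the dimension, the exponent $q/(q-1)$ is shown to be optimal if and only
if $q\ge 4/3$. For $6/5\le q<4/3$, the optimal order is $\epsilon^{-4}$. For
$q<6/5$, it is still $\epsilon^{-4}$ if the polynomial has a known bounded
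factorization through a Hilbert space. Without this assumption, we only show
that the optimal exponent lies between $4$ and $2q/(3q-3)$.
\end{abstract}

\section{Introduction}

Adaptive regularization methods minimize a smooth nonconvex function by
repeatedly computing an approximate critical point of a model, formed by adding
a power of the norm to a Taylor polynomial. Their evaluation complexity is well
understood in Euclidean spaces \cite{BGMST,CDHS}. Gratton, Jerad and Toint
\cite{GJT} proved that it is the same in every uniformly $q$ smooth Banach
space, whatever the value of $q\in(1,2]$.

The geometry of the space does however affect their computation of the step.
They use a steepest-descent method, the H\"older gradient descent
\cite[Algorithm~2.1]{GJT}. For models of degree at least two, their analysis
implies that it brings the gradient of the model below $\epsilon$ in
$\calO(\epsilon^{-q/(q-1)})$ iterations, and they observe after their
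Theorem~3.4 that this rate improves with the smoothness of the space. Their
method is applicable in an abstract space because it needs just two operations
related to the norm. The duality map $J$ gives the gradient of the
regularization term, and its inverse $J^{-1}$ turns a gradient into a direction.
(In $W^{1,q}_0$, these amount to applying the $q$-Laplacian and to solving a
$q$-Laplace equation.) We ask whether another method using these two operations
can do better.

The lower bounds known to us do not settle this question. Those for regularized
problems \cite{CD,Doik} suppose that the norm is known and hide the other term.
Those for convex functions with H\"older gradients \cite{NY,GN} (see also
\cite{PSMZP}) and the $\epsilon^{-4}$ bound of Li and Pan \cite{LP} for nonsmooth
weakly convex functions use a local oracle. But $J^{-1}$ is not local, since it
maximizes a linear functional over the whole unit ball. Lower bounds for such
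linear optimization oracles \cite{Jagg,Lan,GL} in turn give the method no access
to normal vectors at points of its choice. The difficulty is thus to build a
norm which resists both operations at the same time.

\medskip\noindent
{\bf Contributions.} Let $q'=q/(q-1)$. The following results concern models of
degree $p\ge2$ with bounded coefficients, and count calls to $J$ and $J^{-1}$.
\begin{itemize}
\item We show that $\calO(\epsilon^{-\max[4,\,2q'/3]})$ calls suffice, which
  improves on $\calO(\epsilon^{-q'})$ for all $q<4/3$. If the polynomial has a
  known bounded factorization through a Hilbert space, $\calO(\epsilon^{-4})$
  calls suffice for every $q$.
\item Our main result is that, for every $r\in[2,\infty)$, any randomized method
  needs a multiple of
  \[
  \epsilon^{-\min\left[4,\;2+\frac{q'-2}{1+q'/r}\right]}
  \]
  calls for some uniformly $q$ smooth norm, whose smoothness constant depends
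  only on $q$ and $r$, in a dimension depending on $\epsilon$. This holds even
  if the polynomial is a known quadratic and exact linesearches are allowed.
  For $q<4/3$ the exponent equals $4$ when $r$ is large, and for $q\ge4/3$ it
  tends to $q'$ as $r$ grows.
\end{itemize}
The construction borrows the tilted maximum of \cite{NY}, its smoothing in
$\ell_r$ from \cite{GN}, the simplex example of \cite{Jagg,Lan} and the use of
chains of hidden coordinates from \cite{CDHS}. Placing many tilted maxima in
series to multiply two lower bounds is the idea of \cite{LP}, which is the
closest earlier construction. What we add is a coupling between the pieces of the
maxima and the vertices of a polytope, under which $J$ and $J^{-1}$ both advance
along the chain by one link per call.

\medskip\noindent
{\bf Outline.} Section~\ref{s:upper} states the problem and proves the upper
bounds. Section~\ref{s:norms} constructs the difficult norms, from which
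Section~\ref{s:lower} derives the lower bound. The scope of the results is
discussed in Section~\ref{s:disc}.

\medskip\noindent
{\bf Notation.} $\calV$ is a real Banach space with dual $\calV'$ and pairing
$\pd{\cdot,\cdot}$. Its modulus of smoothness is
\[
\rho_\calV(t)=\sup\left\{\tfrac12\left(\np{y+v}+\np{y-v}\right)-1 \;:\;
\np{y}=1,\ \np{v}=t\right\}.
\]
The norm $\|S\|$ of a multilinear form is its supremum over unit vectors. We
write $\|\cdot\|_r$ for the $\ell_r$ norm, $r'=r/(r-1)$ and $t_+=\max[t,0]$.

\section{Minimizing regularized models with duality maps}\label{s:upper}

We make the following assumptions.

\medskip\noindent
{\bf AS.1} There are $q\in(1,2]$ and $\kappa>0$ such that
$\rho_\calV(t)\le\kappa t^q$ for all $t\ge0$.

\medskip\noindent
{\bf AS.2} For some integer $p\ge2$ and $\nu=p+\beta$ with $\beta\in(0,1]$, the
model is
\[
m(s)=P(s)+h(s),\qquad P(s)=\sum_{i=1}^p\frac1{i!}S_i[s]^i,\qquad
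h(s)=\frac1\nu\np{s}^\nu,
\]
where the $S_i$ are symmetric $i$-linear forms with $\|S_i\|\le1$.

\medskip\noindent
Up to an additive constant, every model of \cite{GJT} with $p\ge2$ takes this form
after scaling $s$ and $m$. Given $\epsilon\in(0,1]$, we seek an
\emph{$\epsilon$-approximate first-order point}, that is an $s$ with
$\nd{\nabla m(s)}\le\epsilon$. In this section we suppose that
$\nd{S_1}>\epsilon$, since $s=0$ is a solution otherwise.

The duality map $J$ is the gradient of $\frac12\np{\cdot}^2$. It is onto because
AS.1 implies that $\calV$ is reflexive. A \emph{call} returns either $J(s)$ for a
chosen $s\in\calV$, or a solution $J^{-1}(\xi)$ of $J(s)=\xi$ for a chosen
$\xi\in\calV'$. The first kind of call provides $\np{s}=\pd{J(s),s}^{1/2}$ and
$\nabla h(s)$. The second provides $\nd{\xi}$ and the vectors
\[
d(\xi)=J^{-1}(\xi)/\nd{\xi},\qquad v(\xi)=\nd{\xi}^{1/(\nu-1)}d(\xi)
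\qquad(v(0)=0).
\]
As $\nabla h(v(\xi))=\xi$, the vector $v(\xi)$ is a subgradient of the conjugate
$h^*$ at $\xi$. Two calls therefore give the Fenchel gap
$\Gamma(s,\xi)=h(s)+h^*(\xi)-\pd{\xi,s}\ge0$, which satisfies
\begin{equation}\label{gap}
h(s')\ge h(s)+\pd{\xi,s'-s}-\Gamma(s,\xi)\quad\mbox{for all } s'\in\calV.
\end{equation}

All constants of this section, including those denoted by $C$ or hidden in
$\calO(\cdot)$, depend only on $p$, $\beta$, $q$ and $\kappa$. By AS.2, the set
$\{m\le0\}$ is bounded and $m\ge-C$. There is thus an $M\ge1$ such that
\begin{equation}\label{Mdef}
\np{v(\xi)-s}\le M\quad\mbox{whenever } m(s)\le0\mbox{ and }
\nd{\xi+\nabla P(s)}\le1.
\end{equation}
On bounded sets, $\nabla P$ is Lipschitz continuous and $\nabla h$ is H\"older
continuous with exponent $q-1$ (see \cite{XR} and \cite[Lemma~3.3]{GJT}). We may
then choose $L\ge1$ such that, for all $s$ and $s'$ within distance $M+1$ of
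$\{m\le0\}$,
\begin{align}
|P(s')-P(s)-\pd{\nabla P(s),s'-s}|&\le L\np{s'-s}^2,\label{Psmooth}\\
|F(s')-F(s)-\pd{\nabla F(s),s'-s}|&\le L\np{s'-s}^q
\quad\mbox{for } F\in\{h,m\}.\label{hsmooth}
\end{align}

\subsection{A warm start for H\"older gradient descent}

Our first algorithm runs the generalized conditional gradient method
\cite{BLM,Laco} before a fixed-step version of H\"older gradient descent.

\algo{warm}{Warm-Started H\"older Gradient Descent}{
\item[Step 0: Initialization.] A tolerance $\delta\in(0,\epsilon^2/(32L)]$ is
  given. Set $s=-\frac{\epsilon}{4L}d(S_1)$.
\item[Step 1: Warm start.] While $\Gamma(s,-\nabla P(s))>\delta$, replace $s$ by
  $s+\frac{\delta}{2LM^2}\big(v(-\nabla P(s))-s\big)$. Call the final point
  $\bar s$.
\item[Step 2: Descent.] Set $t=(\epsilon/(8L))^{1/(q-1)}$. While
  $\nd{\nabla m(s)}>\epsilon$, replace $s$ by $s-t\,d(\nabla m(s))$. Return $s$.
}

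\begin{theorem}\label{t:warm}
Suppose that AS.1 and AS.2 hold. Then Algorithm~\ref{warm} with
$\delta=\epsilon^{\max[2,q'/3]}/(32L)$ returns an $\epsilon$-approximate
first-order point with $m(s)<m(0)$ after $\calO(\epsilon^{-\max[4,2q'/3]})$
calls. If Step~1 is skipped, it does so after $\calO(\epsilon^{-q'})$ calls.
\end{theorem}

\begin{proof}
Since $\nu>2$, \eqref{Psmooth} shows that $m(s)\le-\epsilon^2/(8L)$ after Step~0.
For $\alpha\in[0,1]$ and $v=v(-\nabla P(s))$, the convexity of $h$, \eqref{Mdef}
and \eqref{Psmooth} give
\[
m(s+\alpha(v-s))\le m(s)-\alpha\,\Gamma(s,-\nabla P(s))+LM^2\alpha^2.
\]
Each iteration of Step~1 thus decreases $m$ by at least $\delta^2/(4LM^2)$, and
this step needs $\calO(\delta^{-2})$ calls. By \eqref{hsmooth}, each iteration of
Step~2 decreases $m$ by at least $t\epsilon/2$, which proves the last statement.

Now suppose that Step~1 is executed and that Step~2 performs at least
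$k=\lfloor4\delta/(\epsilon t)\rfloor+1$ iterations. Since
$t\le\epsilon/(8L)$, we have $4\delta/\epsilon<kt\le\epsilon/(4L)$. The $k$-th
iterate $s$ satisfies $\np{s-\bar s}\le kt$, and \eqref{gap} and \eqref{Psmooth}
yield
\[
\tfrac12kt\epsilon\le m(\bar s)-m(s)\le\delta+L(kt)^2
<\tfrac14kt\epsilon+\tfrac14kt\epsilon,
\]
which is impossible. The total number of calls is therefore
$\calO(\delta^{-2}+\delta\epsilon^{-q'})$, and it remains to substitute the value
of $\delta$.
\end{proof}

\subsection{Polynomials which factor through a Hilbert space}

The exponent becomes independent of $q$ under the following assumption, which
holds after scaling if $P$ extends continuously to a Hilbert space in which
$\calV$ is embedded.

\medskip\noindent
{\bf AS.3} A Hilbert space $\calH$, a linear map $B:\calV\to\calH$ with
$\|B\|\le1$ and a polynomial $Q$ on $\calH$ of degree at most $p$, whose
derivatives at the origin have norm at most one, are known and satisfy
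$P=Q\circ B$.

\medskip\noindent
We then replace Step~2 by a search for a small perturbation $B^*u$ of
$-\nabla P(\bar s)$, in the spirit of the Br{\o}ndsted--Rockafellar theorem
\cite{BR}. The inner loop is the classical aggregation of subgradients
\cite{Wolf,Gold,ZLJSJ}.

\algo{dual}{Dual Refinement}{
\item[Step 0: Initialization.] Given $\tau>0$, compute $\bar s$ by Steps~0 and~1
  of Algorithm~\ref{warm} with $\delta=\tau^2$. Write
  $\xi(u)=-\nabla P(\bar s)+B^*u$, $R_j=\tau^{j+2}$ and $\tau_j=4^j\tau$. Set
  $u=0$ and $j=1$.
\item[Step 1: Restart.] Set $s=v(\xi(u))$.
\item[Step 2: Test.] Set $g=B(s-\bar s)$. If $\|g\|_\calH\le\tau_j$, round $j$
  ends: return $s$ if $j\ge q'$, and otherwise increment $j$ and go to Step~1.
\item[Step 3: Trial.] Set $u^+=u-R_jg/\|g\|_\calH$, $v^+=v(\xi(u^+))$ and
  $g^+=B(v^+-\bar s)$.
\item[Step 4: Move or aggregate.] If $(g^+,g)_\calH\ge\frac12\|g\|_\calH^2$, set
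  $u=u^+$ and go to Step~1. Otherwise replace $s$ by
  $s+\frac{\|g\|_\calH^2}{8M^2}(v^+-s)$ and go to Step~2.
}

\begin{theorem}\label{t:dual}
Suppose that AS.1--AS.3 hold and that $\tau$ is a sufficiently small constant
multiple of $\epsilon$. Then Algorithm~\ref{dual} returns an
$\epsilon$-approximate first-order point with $m(s)<m(0)$ after
$\calO(\epsilon^{-4})$ calls.
\end{theorem}

\begin{proof}
Let $\tau\le1/(5M)$. The function $\psi(u)=\Gamma(\bar s,\xi(u))$ is convex and
nonnegative, $\psi(0)\le\tau^2$, and $B(v(\xi(u))-\bar s)$ is a subgradient of
$\psi$ at $u$. Let $u_j$ be the value of $u$ at the end of round $j$, with
$u_0=0$. We show by induction that
\begin{equation}\label{cert}
\psi(u')\ge\psi(u_j)-\tau_j\|u'-u_j\|_\calH-2MR_j\quad\mbox{for all } u'\in\calH.
\end{equation}
This is clear for $j=0$. In round $j\ge1$, a move decreases $\psi$ by at least
$(g^+,u-u^+)_\calH\ge R_j\tau_j/2=2R_j\tau_{j-1}$. After $k$ moves, \eqref{cert}
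for $j-1$ gives $2kR_j\tau_{j-1}\le kR_j\tau_{j-1}+2MR_{j-1}$. Hence
\[
k\le2M\tau^{-2}\quad\mbox{and}\quad kR_j\le2M\tau^j.
\]
All points $u$ and $u^+$ up to round $j$ thus have norm at most $5M\tau\le1$, so
that \eqref{Mdef} applies and $g$ and $g^+$ have norm at most $M$. Expanding the
square then shows that an aggregation reduces $\|g\|_\calH^2$ by at least
$\|g\|_\calH^4/(16M^2)$, and so increases $\|g\|_\calH^{-2}$ by at least
$1/(16M^2)$. There are therefore $\calO(\tau^{-2})$ consecutive aggregations, and
round $j$ ends after $\calO(\tau^{-4})$ calls.

During the round, $s$ is a convex combination of vectors $v'=v(\xi(u'))$ with
$\|u'-u\|_\calH\le R_j$. Each of them satisfies
\[
\Gamma(v',\xi(u))=h^*(\xi(u))-h^*(\xi(u'))-\pd{\xi(u)-\xi(u'),v'}
\le\pd{\xi(u)-\xi(u'),v(\xi(u))-v'}\le2MR_j,
\]
and thus $\Gamma(s,\xi(u))\le2MR_j$ by convexity. For every $u'\in\calH$,
\[
\psi(u')-\psi(u)-(g,u'-u)_\calH=\Gamma(s,\xi(u'))-\Gamma(s,\xi(u))\ge-2MR_j,
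\]
which gives \eqref{cert} at the end of the round.

At termination, $\|u\|_\calH+\|g\|_\calH\le C\tau$ and
$\Gamma(s,\xi(u))\le2M\tau^{q'}$. Applying \eqref{gap} and \eqref{hsmooth} to all
$s'$ with $\np{s'-s}=\tau^{q'-1}$, we obtain
$\nd{\nabla h(s)-\xi(u)}\le(2M+L)\tau$. By AS.3,
$\nd{\nabla P(s)+\xi(u)}\le C\|g\|_\calH+\|u\|_\calH$. Hence
$\nd{\nabla m(s)}\le C\tau$. Finally, \eqref{gap} with $s'=\bar s$ and AS.3 give
\[
m(s)\le m(\bar s)+(u,g)_\calH+C\|g\|_\calH^2+\Gamma(s,\xi(u))
\le-\frac{\epsilon^2}{8L}+C\tau^2.
\]
Both conclusions follow if $\tau/\epsilon$ is small enough.
\end{proof}

\section{A family of uniformly smooth norms}\label{s:norms}

We now turn to the lower bound. Fix $q\in(1,2]$ and $r\in[2,\infty)$. From here
on, $C$ denotes constants depending only on $q$ and $r$. Making no attempt to
optimize numerical values, we set
\begin{equation}\label{par1}
c=\frac1{32},\qquad \mu_*=2^{-23},\qquad \tau=2^{12}\epsilon,\qquad
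T=\left\lfloor\frac{c^2\mu_*^2}{2\tau^2}\right\rfloor,\qquad a=\frac{\mu_*}{2T},
\end{equation}
and suppose that $\epsilon$ is so small that $T\ge32$. We also set
\begin{equation}\label{par2}
K=\left\lfloor\min\left[cT,\;a^{-\frac{q'/2-1}{1+q'/r}}\right]\right\rfloor,
\qquad G=\frac{3\sqrt a\,K^{1/r}}{c^2},\qquad
\vartheta=\min\left[\frac\epsilon4,\;
\frac{4^{2-r}a}{7}\Big(\frac{ca}{4K}\Big)^{r-1}\right],
\end{equation}
and define $\kappa_u$ by $\kappa_u^{q'-1}=4c^{-1}(3c^{-2})^{q'}$. These choices
ensure that
\begin{equation}\label{par3}
\tau^2\le c^2\mu_*a,\qquad 1\le K\le cT,\qquad G\le1,\qquad
G\Big(\frac G{\kappa_u}\Big)^{q'-1}\le\frac{ca}{4K},\qquad
\vartheta\le\frac{ca}{4K}.
\end{equation}

\subsection{The construction}

For an integer $n$ to be chosen later, let
$E=\R^{1+Tn}\times\R^{TKn}\times\R^{TKn}$. We write its elements as $y=(z,w,x)$
and use the reference norm
$\|y\|_E=(\|z\|_2^2+\|w\|_2^2+\|x\|_r^2)^{1/2}$, with dual norm
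$\|\cdot\|_{E'}$.

The vector $z$ consists of a coordinate $z_0$, with basis vector $e_0$, and of
$T$ groups of $n$ coordinates. In the $j$-th group, one position is
\emph{marked}, and the corresponding coordinate is denoted by $z_j$. Likewise,
$\R^{TKn}$ is split into groups of $n$ coordinates indexed by the pairs $(j,k)$
with $1\le j\le T$ and $1\le k\le K$, and one position is marked in each group.
The corresponding coordinates of $w$ and $x$ are $w_{jk}$ and $x_{jk}$. The marks
are the only data which will be concealed from the algorithm.

Let $\calI=\{1,\ldots,T\}\times\{1,\ldots,K+1\}$, ordered lexicographically. We
call the first component of an index its \emph{stage}. For $\omega\in\R^\calI$,
define $Z\omega\in\R^{1+Tn}$ and $W\omega\in\R^{TKn}$ by
\[
(Z\omega)_0=\sum_{l,i}\omega_{li},\qquad
(Z\omega)_j=\frac1{\sqrt T}\sum_{l\ge j}\sum_i\omega_{li},\qquad
(W\omega)_{jk}=\omega_{jk}\quad(k\le K),
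\]
all other coordinates being zero. Define $A\in[0,1]^{\calI\times\calI}$ by
\[
A_{(j,k),(l,i)}=
\begin{cases}
1&\mbox{if } k\le K,\ l=j\mbox{ and } i>k,\\
(1-c(l-j))_+&\mbox{if } k\le K\mbox{ and } l>j,\\
1&\mbox{if } k=i=K+1\mbox{ and } l=j,\\
0&\mbox{otherwise,}
\end{cases}
\]
and $b,d\in\R^\calI$ by
\[
b_{jk}=\frac{ca\,k}{K},\qquad d_{l,K+1}=2ca\,l,\qquad
d_{li}=2ca\,l+\vartheta\quad(i\le K).
\]
With absolute values taken componentwise, and $u$ ranging over $\R^{TKn}$, we set
\begin{equation}\label{Phi}
\begin{split}
\Phi(y)={}&\frac\vartheta2\big(\|z\|_2^2+\|w\|_2^2\big)+\frac12\|x\|_r^2
+\min_{\|\omega\|_1\le1,\;u}\ \max_{\|\lambda\|_1\le1}
\Big\{\frac12\|z-Z\omega\|_2^2+\frac12\|w-W\omega\|_2^2\\
&+\frac{\kappa_u}q\|u\|_r^q
+\lambda^\top\big(GW^\top(x-u)+aA\omega\big)+d^\top|\omega|-b^\top|\lambda|\Big\}.
\end{split}
\end{equation}
The unit ball of our space will be $\{\Phi\le1\}$.

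Informally, $\omega$ weights the vertices of a polytope and $\lambda$ the pieces
of a maximum. Stage $j$ has a main vertex and a main piece, both with index
$(j,K+1)$, and the main piece pushes weight from the main vertex to the next
stage. The other $K$ pieces of the stage lie slightly above the main one and hide
it from $J$. A call to $J^{-1}$ could lower all of them at once by changing $x$.
The other $K$ vertices prevent this, because moving weight to the vertex $(j,k)$
lowers the pieces $(j,k),\ldots,(j,K+1)$ at the negligible cost $\vartheta$.

A pair $t=(j,k)$ with $k\le K$ is called a \emph{level}. The truncated function
$\Phi_t$ is defined by \eqref{Phi} with the further restrictions
\begin{equation}\label{trunc}
\lambda_\iota=0\ \mbox{ for }\iota>t,\qquad
\omega_\iota=0\ \mbox{ for }\iota>t,\ \iota\ne(j,K+1).
\end{equation}
It depends only on the marks of $z_1,\ldots,z_j$ and of the groups $\iota\le t$.

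The expression in braces in \eqref{Phi} is convex in $(\omega,u)$, coercive in
$u$ and concave in $\lambda$. It therefore has a saddle point
$(\omega,u,\lambda)$, which we call a \emph{certificate} at $y$. Writing
\[
\zeta=z-Z\omega,\quad \eta=w-W\omega,\quad
\pi=Z^\top\zeta+W^\top\eta-aA^\top\lambda,\quad
\sigma=GW^\top(x-u)+aA\omega,
\]
an admissible triple is a certificate if and only if
\begin{description}
\item[(C1)] $\omega$ maximizes $\pi^\top\omega'-d^\top|\omega'|$ over all
  admissible $\omega'$,
\item[(C2)] $\lambda$ maximizes $\sigma^\top\lambda'-b^\top|\lambda'|$ over all
  admissible $\lambda'$,
\item[(C3)] the gradient of $\frac{\kappa_u}q\|\cdot\|_r^q$ at $u$ equals
  $GW\lambda$.
\end{description}
Here ``admissible'' refers to the constraints in \eqref{Phi}, together with
\eqref{trunc} in the case of $\Phi_t$. Condition (C3) gives
$\kappa_u\|u\|_r^{q-1}\le G$ and, with \eqref{par3},
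\begin{equation}\label{ubound}
G\|u\|_r\le\frac{ca}{4K}\quad\mbox{and}\quad\pd{GW\lambda,u}\ge0.
\end{equation}
We denote the gradient of $\frac12\|x\|_r^2$ by $x^\sharp$. Thus
$\|x^\sharp\|_{r'}=\|x\|_r$, and each coordinate of $x^\sharp$ is given by
$x^\sharp_i=\|x\|_r^{2-r}|x_i|^{r-1}\mathrm{sign}(x_i)$.

\begin{lemma}\label{l:norm}
The function $\Phi$ is differentiable and, for any certificate at $y$,
\begin{equation}\label{grad}
\nabla\Phi(y)=(\zeta+\vartheta z,\ \eta+\vartheta w,\ x^\sharp+GW\lambda).
\end{equation}
The set $\{\Phi\le1\}$ is the unit ball of a strictly convex norm $\np{\cdot}$
on $E$, which satisfies AS.1 with $\kappa$ depending only on $q$ and $r$, and
\begin{equation}\label{equiv}
\tfrac14\|y\|_E\le\np{y}\le2\|y\|_E.
\end{equation}
If $\Phi(y)=1$ and $\Lambda=\pd{\nabla\Phi(y),y}$, then
\begin{equation}\label{Jform}
J(y)=\nabla\Phi(y)/\Lambda,\qquad\|\nabla\Phi(y)\|_{E'}\le18,\qquad
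1\le\Lambda\le72.
\end{equation}
The same statements hold for every $\Phi_t$.
\end{lemma}

\begin{proof}
The last term of \eqref{Phi} is the partial minimum of a jointly convex even
function. Hence $\Phi$ is even and strictly convex. As $\ell_r$ is uniformly $2$
smooth, the function $\|\cdot\|_r^\gamma$, for $\gamma\in\{q,2\}$, exceeds its
linearization at any point by at most $C$ times the $\gamma$-th power of the norm
of the increment \cite{Xu}. Let $g$ be the right-hand side of \eqref{grad}.
Keeping $\omega$ and $x-u$ fixed while $y$ varies, and using (C3), we obtain
\begin{equation}\label{Phiup}
\Phi(y+v)\le\Phi(y)+\pd{g,v}+C\big(\|v\|_E^q+\|v\|_E^2\big).
\end{equation}
Together with convexity, this proves \eqref{grad}.

We have $\|Z\omega\|_2\le\sqrt2$ and $\|W\omega\|_2\le1$ for all admissible
$\omega$. This and the choice $\omega=0$, $u=0$ give
\[
\tfrac12\big(\|y\|_E-\sqrt3\big)_+^2\le\Phi(y)\le\|y\|_E^2+\|y\|_E,
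\]
from which \eqref{equiv} follows. Let $\Phi(y)=1$. Then $\|y\|_E\le4$ and
$\Phi\le72$ on the ball of radius $4$ around $y$. By convexity,
$\|\nabla\Phi(y)\|_{E'}\le18$ and $1=\Phi(y)-\Phi(0)\le\Lambda\le72$. Convexity
also shows that $\xi=\nabla\Phi(y)/\Lambda$ satisfies $\nd{\xi}=\pd{\xi,y}=1$.

Now let $\np{v}=t\le\frac12$ and $y'=(y+v)/(1+\pd{\xi,v})$. Then
$\pd{\xi,y'-y}=0$ and $\np{y'-y}\le4t$, so that $\Phi(y')\le1+Ct^q$ by
\eqref{Phiup}. Since $\Phi$ is convex and $\Phi(0)=0$, we have
$\np{y'}\le\max[1,\Phi(y')]$, and therefore
\[
\np{y+v}\le(1+\pd{\xi,v})(1+Ct^q).
\]
Averaging over $\pm v$ yields $\rho_\calV(t)\le Ct^q$. For $t>\frac12$, we have
$\rho_\calV(t)\le t\le2t^q$. Thus AS.1 holds, and $J(y)=\xi$. None of these
arguments is affected by \eqref{trunc}.
\end{proof}

\subsection{What the duality maps reveal}

Let $J_t$ be the duality map of the norm associated with $\Phi_t$. Both $J$ and
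$J_t$ are bijections, the norms being smooth and strictly convex. The
\emph{fresh} coordinates at level $t=(j,k)$ are the marked coordinates $z_l$ with
$l>j$, and $w_\iota$ and $x_\iota$ with $\iota\ge t$. We say that a vector of $E$
(or $E'$) is \emph{$t$-blind} if the modulus of each of its fresh coordinates is
at most $\vartheta/18$ times its norm in $E$ (or $E'$). The next lemma is the
core of the argument.

\begin{lemma}\label{l:chain}
Let $s\ne0$, and suppose that $s$ or $J_t(s)$ is $t$-blind. Then $J(s)=J_t(s)$,
and $\Phi$ has a certificate at $s/\np{s}$ which satisfies \eqref{trunc}. In
particular, $J^{-1}(\xi)=J_t^{-1}(\xi)$ for every $t$-blind $\xi\in E'$.
\end{lemma}

\begin{proof}
Let $y$ be the positive multiple of $s$ with $\Phi_t(y)=1$, and let
$(\omega,u,\lambda)$ be a certificate for $\Phi_t$ at $y$. It suffices to show
that it is also a certificate for $\Phi$, since then $\Phi(y)=1$ and
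$\nabla\Phi(y)=\nabla\Phi_t(y)$. By Lemma~\ref{l:norm}, $\|y\|_E\le4$, and the
fresh coordinates of either $y$ or $\nabla\Phi_t(y)$ are all at most $\vartheta$
in modulus. Write $t=(j,k)$, and let $*$ denote the index $(j,K+1)$. From
\eqref{trunc} and the definition of $A$,
\begin{equation}\label{Aom}
(A\omega)_\iota=\omega_*\ \mbox{ for } t\le\iota\le*,\qquad
(A\omega)_\iota=0\ \mbox{ for }\iota>*.
\end{equation}
Moreover, $\zeta_l=z_l$ for $l>j$ and $\eta_\iota=w_\iota$ for levels $\iota>t$.
In view of \eqref{grad}, we have in both cases that
\begin{equation}\label{smallprices}
|\zeta_l|\le\vartheta\ \mbox{ for } l>j,\qquad
|\eta_\iota|\le\vartheta\ \mbox{ for all levels }\iota>t.
\end{equation}

We first prove that
\begin{equation}\label{smallx}
|x_\iota|\le\frac{ca}{4K}\quad\mbox{for all levels }\iota\ge t.
\end{equation}
This follows from \eqref{par3} if the fresh coordinates of $y$ are small. Suppose
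therefore that those of $\nabla\Phi_t(y)$ are. Since
$|x_\iota|^{r-1}\le4^{r-2}|x^\sharp_\iota|$, it is enough, by \eqref{par2}, to
show that $|x^\sharp_\iota|\le7\vartheta/a$. We know that
$|x^\sharp_\iota+G\lambda_\iota|\le\vartheta$, which settles the case where
$\lambda_\iota=0$. There remains the case where $\iota=t$ and, by symmetry,
$\lambda_t>0$. Then (C2) and \eqref{Aom} give
\[
G(x_t-u_t)+a\omega_*=\sigma_t\ge b_t\ge ca/K.
\]
If $\omega_*\le0$, this and \eqref{ubound} imply that $x_t>0$, and hence that
$0<x^\sharp_t\le\vartheta$. If $\omega_*>0$, transferring the weight $\omega_*$
from index $*$ to index $t$ is admissible, and (C1) gives
$\pi_t-\pi_*\le d_t-d_*=\vartheta$. Among the rows of index at most $t$, the
columns $t$ and $*$ of $A$ differ only in row $t$, where their entries are $0$
and $1$. Thus $\pi_t-\pi_*=\eta_t+a\lambda_t$. As
$|\eta_t|\le\vartheta+\vartheta|w_t|\le5\vartheta$, we obtain
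$a\lambda_t\le6\vartheta$ and $|x^\sharp_t|\le7\vartheta/a$. This proves
\eqref{smallx}.

We now verify (C2) for $\Phi$. The maximum in (C2) is the largest of $0$ and of
the numbers $|\sigma_\iota|-b_\iota$ for the allowed indices $\iota$, so we must
check that the indices $\iota>t$ do not increase it. By \eqref{ubound} and
\eqref{smallx}, $|\sigma_\iota-a(A\omega)_\iota|\le ca/(2K)$ for all
$\iota\ge t$. For $t<\iota\le*$, \eqref{Aom} then gives
\[
|\sigma_\iota|-b_\iota\le|\sigma_t|+\frac{ca}K-b_\iota\le|\sigma_t|-b_t,
\]
while $|\sigma_\iota|-b_\iota\le ca/(2K)-ca/K<0$ for $\iota>*$.

For (C1), it similarly suffices to show that $|\pi_\iota-\pi_*|\le d_\iota-d_*$
for every index $\iota$ excluded for $\omega$ in \eqref{trunc}. If $t<\iota<*$,
the columns $\iota$ and $*$ of $A$ agree in all rows of index at most $t$, and so
$|\pi_\iota-\pi_*|=|\eta_\iota|\le\vartheta=d_\iota-d_*$. If $\iota=(l,i)$ with
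$l>j$, these columns differ by at most $c(l-j)$ in each of these rows, and
\eqref{smallprices} and \eqref{par3} give
\[
|\pi_\iota-\pi_*|\le(l-j)\vartheta+\vartheta+ca(l-j)\le2ca(l-j)\le d_\iota-d_*.
\]
Condition (C3) is the same for $\Phi$ and $\Phi_t$, which completes the proof of
the first statement. The second follows by taking $s=J_t^{-1}(\xi)$.
\end{proof}

\section{A lower bound on the number of calls}\label{s:lower}

We equip $E$ with the norm of Lemma~\ref{l:norm} and consider the model of AS.2,
for any $p\ge2$ and $\beta\in(0,1]$, with the quadratic polynomial
\begin{equation}\label{Pdef}
P(z,w,x)=-\frac14z_0+\frac{\mu_0}2\big(\|w\|_2^2-\|z\|_2^2\big),
\qquad\mu_0=2^{-17}.
\end{equation}
This polynomial does not depend on the marks. By \eqref{equiv},
$\frac18\le\nd{S_1}\le1$ and $\|S_2\|\le2^{-13}$, and AS.3 holds with
$B(z,w,x)=\frac14(z,w)$. We first show that the model has no approximate
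first-order point before the last stage.

\begin{lemma}\label{l:nocrit}
Let $s\ne0$, and suppose that $\Phi$ has a certificate at $y=s/\np{s}$ with
$\omega_{Ti}=0$ for all $i$. Then $\nd{\nabla m(s)}>\epsilon$.
\end{lemma}

\begin{proof}
Suppose that $\nd{\nabla m(s)}\le\epsilon$, and write $y=(z,w,x)$ and
$N=\np{s}$.

\emph{(i) The first-order conditions.} We have
$\big|N^{\nu-1}-\nd{S_1}\big|\le2^{-13}N+\epsilon$. Since $\nu>2$, this implies in
turn that $N\le2$, that $N^{\nu-1}\in[\frac1{16},2]$ and that $N\ge\frac1{16}$.
By \eqref{Jform},
\[
\nabla m(s)=\big(-\tfrac14e_0-\mu_0Nz,\ \mu_0Nw,\ 0\big)+\nabla\Phi(y)/D,
\qquad D=\Lambda N^{1-\nu}\in[\tfrac12,1152].
\]
Set $\mu=\mu_0ND\in[2^{-22},\frac1{40}]$. We multiply by $D$, substitute
\eqref{grad}, $z=\zeta+Z\omega$ and $w=\eta+W\omega$, and use
$\|\nabla m(s)\|_{E'}\le2\epsilon$ and $\vartheta\|y\|_E\le\epsilon$. This gives
\begin{equation}\label{foc}
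\zeta=\gamma e_0+\mu_1Z\omega+\Delta_z,\qquad
\eta=-\mu_2W\omega+\Delta_w,\qquad
x^\sharp+GW\lambda=\Delta_x,
\end{equation}
where $\|\Delta_z\|_2$, $\|\Delta_w\|_2$ and $\|\Delta_x\|_{r'}$ are at most
$\tau$, where $\gamma=D/(4-4\mu)\ge\frac18$, and where $\mu_1=\mu/(1-\mu)$ and
$\mu_2=\mu/(1+\mu)$ belong to $[\mu_*,\frac1{32}]$. For every $\iota\in\calI$, it
follows that
\[
\pi_\iota\ge\tfrac18-2\mu_1-\mu_2-3\tau-a>c\mu_*+\vartheta\ge d_\iota.
\]
Condition (C1) therefore forces $\omega$ to be a probability vector. Define
\[
\Omega_j=\sum_i\omega_{ji},\qquad\Omega_{\max}=\max_j\Omega_j,\qquad
\varphi_j=|\lambda_{j,K+1}|.
\]

\emph{(ii) Each stage has little weight outside its main vertex.} If
$\omega_{ji}>0$ for some $i\le K$, comparing $(j,i)$ with $(j,K+1)$ in (C1) shows
that $\eta_{ji}\ge-a$. Hence $\mu_*\omega_{ji}\le a+|(\Delta_w)_{ji}|$ by
\eqref{foc}. Summing over $i$ and using $Ka\le c\mu_*/2$ and \eqref{par3}, we
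obtain
\begin{equation}\label{decoy}
\Omega_j-\omega_{j,K+1}\le\frac{Ka+\sqrt K\,\tau}{\mu_*}\le c.
\end{equation}

\emph{(iii) Only the main pieces matter.} Let $\Xi=\pd{GW\lambda,x-u}$. Since
$b_{j,K+1}\le2ca$, condition (C2) and \eqref{decoy} give
\begin{equation}\label{Xi1}
\Xi+a\lambda^\top A\omega=\sigma^\top\lambda\ge a\,(\Omega_{\max}-3c)_+.
\end{equation}
In particular $\Xi\ge-a$. On the other hand, \eqref{ubound} and \eqref{foc} yield
\begin{equation}\label{Xi2}
\Xi\le\pd{GW\lambda,x}\le\tau\|x\|_r-\|x\|_r^2\le\tau^2/4\le ca.
\end{equation}
As $\tau\le\sqrt a$, we deduce that $\|x\|_r\le2\sqrt a$, and then from
\eqref{foc} that $G\|W\lambda\|_{r'}\le3\sqrt a$. H\"older's inequality and the
definition of $G$ now show that $\sum_{k\le K}|\lambda_{jk}|\le c^2$ for every
$j$. The nonzero entries of a column of $A$ lie in rows of at most $1/c$ stages.
Therefore, for every probability vector $\omega'\in\R^\calI$,
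\begin{equation}\label{mainonly}
\lambda^\top A\omega'\le\sum_j\varphi_j\,\omega'_{j,K+1}+c.
\end{equation}
Combining \eqref{Xi1}, \eqref{Xi2} and \eqref{mainonly}, we find that
\begin{equation}\label{here}
\Omega_{\max}-4c\le\lambda^\top A\omega\le\sum_j\varphi_j\Omega_j+c.
\end{equation}

\emph{(iv) Advancing by one stage.} Because $\Omega_T=0$, we obtain a probability
vector $\omega^+$ by setting $\omega^+_{j+1,K+1}=\Omega_j$ for $1\le j<T$ and all
other entries to zero. The only possibly nonzero coordinates of
$Z(\omega^+-\omega)$ are $(Z(\omega^+-\omega))_{j+1}=\Omega_j/\sqrt T$. We also
have $\sum_{j<l}\Omega_j\Omega_l\ge\frac12(1-\Omega_{\max})$ and $W\omega^+=0$.
Hence \eqref{foc} and \eqref{par3} give
\begin{align*}
\pd{\zeta,Z(\omega^+-\omega)}
&\ge\frac{\mu_1}T\sum_{j<l}\Omega_j\Omega_l-\frac\tau{\sqrt T}
\ge a(1-\Omega_{\max}-2c),\\
\pd{\eta,W(\omega^+-\omega)}
&\ge\mu_*\|W\omega\|_2^2-\tau\|W\omega\|_2\ge-\frac{\tau^2}{4\mu_*}\ge-ca.
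\end{align*}
Moreover, by \eqref{mainonly} and \eqref{here},
\[
-a\lambda^\top A(\omega^+-\omega)
\ge a\Big(\Omega_{\max}-5c-\sum_{j<T}\varphi_{j+1}\Omega_j\Big).
\]
The three left-hand sides add up to $\pi^\top(\omega^+-\omega)$, which (C1)
bounds by $d^\top(\omega^+-\omega)\le2ca$. Thus
\[
\sum_{j<T}\varphi_{j+1}\Omega_j\ge1-10c.
\]
Since $\sum_j\varphi_j\le1$, this implies that $\Omega_{\max}\ge1-10c$, and
\eqref{here} then gives $\sum_{j<T}\varphi_j\Omega_j\ge1-15c$. We conclude that
\[
1\ge\sum_{j<T}(\varphi_j+\varphi_{j+1})\Omega_j\ge2-25c>1,
\]
which is a contradiction.
\end{proof}

Part (ii) is where the restriction $K\le cT$ is essential. It limits the length
$TK$ of the chain to a multiple of $\epsilon^{-4}$, as Theorem~\ref{t:dual}
requires.

In order to cover exact linesearches, we prove the lower bound for a stronger
oracle. In an \emph{extended call}, the algorithm chooses a subspace of $\calV$
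(or $\calV'$) of dimension at most two and receives the restriction of $J$ (or
$J^{-1}$) to this subspace. An iteration of \cite[Algorithm~2.1]{GJT}, including
its global linesearch, takes two extended calls. An algorithm may use random
numbers and arbitrary measurable computations between calls, and its output need
not have been queried.

\begin{theorem}\label{t:lower}
Let $q\in(1,2]$, $r\in[2,\infty)$, $p\ge2$ and $\beta\in(0,1]$. There exist
positive constants $\kappa$, $\kappa_{\rm low}$ and $\epsilon_0$, depending only
on $q$ and $r$, with the following property. For every
$\epsilon\in(0,\epsilon_0]$, there are a finite-dimensional space, a quadratic
polynomial $P$ and a finite family of strictly convex norms on this space, each
satisfying AS.1--AS.3, such that every randomized algorithm which knows these
data and makes at most
\begin{equation}\label{lower}
\kappa_{\rm low}\;\epsilon^{-\min\left[4,\;2+\frac{q'-2}{1+q'/r}\right]}
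\end{equation}
extended calls fails, for some norm of the family and with probability at least
$\frac12$, to return an $\epsilon$-approximate first-order point of $m$.
\end{theorem}

\begin{proof}
Take $P$ from \eqref{Pdef} and the norms of Lemma~\ref{l:norm} for all choices of
the marks. By \eqref{par1}, $T$ and $1/a$ are of the order of $\epsilon^{-2}$. In
view of \eqref{par2}, \eqref{lower} is then smaller than $(T-1)K$ for a suitable
$\kappa_{\rm low}$. We regard the span of the output as one more query, so that
there are at most $(T-1)K$ queries.

Fix the random numbers of the algorithm, and draw the marks independently and
uniformly. Let $t_1<t_2<\cdots$ be the list of levels. Consider the
\emph{simulated run}, in which the $i$-th query is answered using $J_{t_i}$ in
place of $J$. Its $i$-th subspace depends only on the marks occurring in
$\Phi_{t_1},\ldots,\Phi_{t_{i-1}}$. It is therefore independent of the positions
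of the fresh coordinates at level $t_i$.

By Auerbach's lemma, this subspace has a basis of at most two unit vectors (for
the norm of $E$ or $E'$) in which every unit vector has coefficients in $[-1,1]$.
Since $r\ge2\ge r'$, each basis vector has $\ell_r$ norm at most one, and hence at
most $(36/\vartheta)^r$ coordinates of modulus larger than $\vartheta/36$. Each
such coordinate is fresh with probability at most $1/n$, and if none is, all
vectors of the subspace are $t_i$-blind. As $\vartheta$ does not depend on $n$, we
may choose $n\ge4TK(36/\vartheta)^r$. Then, with probability at least $\frac12$,
the $i$-th subspace of the simulated run consists of $t_i$-blind vectors for
every $i$.

In this event, Lemma~\ref{l:chain} shows by induction on $i$ that the true and
simulated runs coincide. The output $s$ is then $t$-blind for a level $t$ whose
stage is less than $T$. If $s=0$, then $\nd{\nabla m(s)}\ge\frac18>\epsilon$.
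Otherwise, Lemmas~\ref{l:chain} and~\ref{l:nocrit} give
$\nd{\nabla m(s)}>\epsilon$. Averaging over the random numbers of the algorithm,
we find one choice of the marks for which it fails with probability at least
$\frac12$.
\end{proof}

We may now compare the two kinds of bounds. For given $p\ge2$ and $\beta$, let
$\alpha(q)$ be the infimum of the exponents $\alpha$ such that, for every
$\kappa$, some algorithm solves each problem satisfying AS.1 and AS.2, with
probability at least $\frac23$, in $\calO(\epsilon^{-\alpha})$ calls. The hidden
constant may depend on $p$, $\beta$, $q$, $\kappa$ and $\alpha$ only.

\begin{corollary}
We have
\[
\alpha(q)=\frac q{q-1}\ \mbox{ if }\tfrac43\le q\le2,\qquad
\alpha(q)=4\ \mbox{ if }\tfrac65\le q\le\tfrac43,\qquad
4\le\alpha(q)\le\frac{2q}{3(q-1)}\ \mbox{ if }1<q<\tfrac65.
\]
In particular, $\alpha(q)=q/(q-1)$ if and only if $q\ge4/3$. For problems which
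also satisfy AS.3, the optimal exponent is $\min[q/(q-1),4]$ for all $q\in(1,2]$.
\end{corollary}

\begin{proof}
The upper bounds are those of Theorems~\ref{t:warm} and~\ref{t:dual}. The lower
bounds follow from Theorem~\ref{t:lower} by letting $r$ tend to infinity.
\end{proof}

No passage to the limit is needed for $q<4/3$, because the exponent in
\eqref{lower} equals $4$ for $r=2q'/(q'-4)$. For all sufficiently large $\kappa$,
the order $\epsilon^{-4}$ is thus sharp up to a constant factor when
$6/5\le q<4/3$ and, under AS.3, when $1<q<4/3$. The same is true of the order
$\epsilon^{-2}$ when $q=2$.

\section{Discussion}\label{s:disc}

The relation between smoothness and speed observed in \cite{GJT} is inherent to
the step computation for $q\ge4/3$: among methods which access the norm through
its duality maps, H\"older gradient descent has the best possible exponent. Below
this threshold, it pays to use $J^{-1}$ for minimizing the partially linearized
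model rather than only for computing a direction. The optimal exponent then stays
equal to $4$ at least down to $q=6/5$, and for all smaller $q$ under AS.3.

Three remarks delimit the lower bound. First, it is a worst case over norms given
by an oracle, in a dimension which grows as $\epsilon$ decreases. It makes no
claim for a specific space such as $L^q$, where further operations on the norm may
be affordable. Second, for $4/3\le q<2$, the exponent $q/(q-1)$ is only approached
as $r$, and with it our value of $\kappa$, grows. We have not determined the
optimal exponent for a fixed $\kappa$ in this range. Third, $\epsilon$ is the
accuracy requested on the model. The outer algorithm of \cite{GJT} accepts a
gradient of norm at most $\max[\chi\epsilon_f,\theta\np{s}^{\nu-1}]$, where
$\epsilon_f$ is the accuracy requested on the objective. For the models of
Section~\ref{s:lower} and $\chi\epsilon_f,\theta\le\frac14$, this test forces
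$\np{s}^{\nu-1}\le2$, because
$\nd{\nabla m(s)}\ge\np{s}^{\nu-1}-1-2^{-13}\np{s}$. Theorem~\ref{t:lower} thus
applies with $\epsilon=\max[\chi\epsilon_f,2\theta]$ when this number is at most
$\epsilon_0$, and it measures the cost of a small $\theta$. It does not apply to
the weaker scalar test of \cite{GT}.

The main question left open is the value of $\alpha(q)$ for $q<6/5$. By
Theorem~\ref{t:dual}, an exponent larger than $4$ would have to come from
polynomials without a bounded Hilbertian factorization. The duality pairing on
$\ell_q\times\ell_{q'}$ is a natural candidate.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A. Santos
and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear
optimization using high-order regularized models. \emph{Math. Program.}, 163, 2017.

\bibitem{BLM} K.~Bredies, D.~A. Lorenz and P.~Maass. A generalized conditional
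gradient method and its connection to an iterative shrinkage method.
\emph{Comput. Optim. Appl.}, 42, 2009.

\bibitem{BR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of
convex functions. \emph{Proc. Amer. Math. Soc.}, 16, 1965.

\bibitem{CD} Y.~Carmon and J.~C. Duchi. Analysis of Krylov subspace solutions of
regularized nonconvex quadratic problems. arXiv:1806.09222, 2018.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for
finding stationary points I. \emph{Math. Program.}, 184, 2020.

\bibitem{Doik} N.~Doikov. Lower complexity bounds for minimizing regularized
functions. arXiv:2202.04545, 2022.

\bibitem{Gold} A.~A. Goldstein. Optimization of Lipschitz continuous functions.
\emph{Math. Program.}, 13, 1977.

\bibitem{GJT} S.~Gratton, S.~Jerad and Ph.~L. Toint. H\"older gradient descent and
adaptive regularization methods in Banach spaces for first-order points.
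arXiv:2104.02564, 2021.

\bibitem{GT} S.~Gratton and Ph.~L. Toint. Adaptive regularization minimization
algorithms with non-smooth norms and Euclidean curvature. arXiv:2105.07765, 2021.

\bibitem{GL} B.~Grimmer and N.~Liu. Lower bounds for linear minimization oracle
methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for
large-scale smooth convex optimization. \emph{J. Complexity}, 31, 2015.

\bibitem{Jagg} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex
optimization. In \emph{Proc. ICML}, 2013.

\bibitem{Laco} S.~Lacoste-Julien. Convergence rate of Frank--Wolfe for non-convex
objectives. arXiv:1607.00345, 2016.

\bibitem{Lan} G.~Lan. The complexity of large-scale convex programming under a
linear optimization oracle. arXiv:1309.5550, 2013.

\bibitem{LP} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex
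optimization. arXiv:2608.03246, 2026.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.

\bibitem{PSMZP} N.~Pelleriti, M.~Shiran, D.~Mart\'{\i}nez-Rubio, M.~Zimmer and
S.~Pokutta. Optimal gradient-norm minimization in non-Euclidean H\"older-smooth
convex optimization. arXiv:2609.01122, 2026.

\bibitem{Wolf} P.~Wolfe. A method of conjugate subgradients for minimizing
nondifferentiable functions. \emph{Math. Program. Study}, 3, 1975.

\bibitem{Xu} H.-K. Xu. Inequalities in Banach spaces with applications.
\emph{Nonlinear Anal.}, 16, 1991.

\bibitem{XR} Z.-B. Xu and G.~F. Roach. Characteristic inequalities of uniformly
convex and uniformly smooth Banach spaces. \emph{J. Math. Anal. Appl.}, 157, 1991.

\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra and A.~Jadbabaie. Complexity
of finding stationary points of nonconvex nonsmooth functions. In
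\emph{Proc. ICML}, 2020.

\end{thebibliography}
}

\end{document}
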